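\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\cc}{\mathbf{c}}
\newcommand{\Const}{\mathsf{Const}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\down}{{\downarrow}}

\title{A Short Proof of the Multicore Theorem for\\
Incomplete Databases in Open and Closed Worlds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The semantics OCWA* of Forssell, Kharlamov and Thorstensen interprets finite database instances whose nulls are annotated as open or closed. Their multicore theorem classifies annotation-minimal instances, those in which no closed nulls can be opened without changing the meaning. Two such instances are equivalent exactly when they have the same multicore, a canonical finite set of subinstances. The hard step is to show that an equivalence must match up the closed nulls. We prove this with one application of the pigeonhole principle to maps between two glued copies of the instances. The argument replaces a sequence of constructions on infinitely many copies, and it avoids a step of the original proof that can fail. We also give short proofs of the characterization of semantic implication and of the multicore theorem without closed nulls, so that the whole proof is self-contained.
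\end{abstract}

\section{Introduction}

\paragraph*{Incomplete Databases}
An instance produced by data exchange usually contains nulls, and so stands for a set of complete instances. Which set it stands for depends on the semantics. Under the open world assumption every equivalence class of instances has a least member, its core \cite{FKP}. Other choices are the Closed Powerset semantics PCWA \cite{GLS} and the mixed semantics of Libkin and Sirangelo \cite{LS}. Forssell, Kharlamov and Thorstensen \cite{FKT} introduced a common generalization of these two, called OCWA*.

\paragraph*{The Multicore Theorem}
Under PCWA and OCWA* an equivalence class may have no least member. The substitute found in \cite{FKT} is a finite set $\varpi(A)$ of subinstances of $A$, the \emph{multicore}. The theorem in which that paper culminates \cite[Theorem~11]{FKT} says the following about annotation-minimal instances $A$ and $B$:
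\begin{enumerate}
\item $A$ and $B$ are equivalent exactly when their multicores agree up to renaming of nulls;
\item the members of $\varpi(A)$, glued along their closed nulls, form an annotation-minimal instance $\chi_p(A)$ equivalent to $A$;
\item if $B$ is equivalent to $A$, then $B$ retracts onto each member of $\varpi(A)$; and
\item if moreover $B$ has no proper equivalent subinstance, then $B$ is an image of $\chi_p(A)$.
\end{enumerate}
Every instance can be made annotation-minimal by opening closed nulls, and PCWA is the case without closed nulls.

\paragraph*{How the Theorem Has Been Proved So Far}
The only proof we know of is the original one, and our references to it use the numbering of the arXiv version. It has three parts. Theorem~3 there characterizes implication by homomorphic covers. Theorem~6 constructs multicores for PCWA. Theorem~10 states that an equivalence of annotation-minimal instances restricts to a bijection of closed nulls, which may then be treated as constants.

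The third part is the difficult one. It starts from a semantic criterion for redundancy of closed nulls (Lemma~7). It then treats self-surjections of an infinite union of copies in two cases, using auxiliary frozen instances (Lemma~8), and repeats the construction for two different instances. Both uses of the construction assert a surjection that need not exist; the Appendix gives an example with three atoms. The theorems themselves are correct.

\paragraph*{Our Approach}
We express implication by homomorphisms that we call \emph{witnesses}. They are a reformulation of the two-copy criterion of \cite[Theorem~3(vi)]{FKT}, chosen so that they compose. Given witnesses in both directions, we compose them until a map repeats. Whatever enters the first copy stays there, so nothing can enter it between the two occurrences of the repeated map. At that stage the two copies can be pulled apart, except at constants and at closed nulls that lie on a cycle of closed nulls. All other closed nulls are therefore redundant. In summary, this paper gives:
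\begin{itemize}
\item a single finite lemma (Lemma~\ref{lem:cut}) that replaces Lemmas~7 and~8 and the proof of Theorem~10 in \cite{FKT};
\item a derivation of the PCWA multicore from the maximal elements of one preordered set; and
\item through these, complete proofs of Theorems~3, 6, 10 and~11 of \cite{FKT} at their original strength, with no result of that paper assumed.
\end{itemize}

Section~\ref{sec:prelim} recalls the definitions and Section~\ref{sec:impl} introduces witnesses. Section~\ref{sec:pcwa} treats PCWA. Section~\ref{sec:ocwa} contains the pigeonhole argument and the main theorem.

\section{Preliminaries}\label{sec:prelim}

The notions in this section are those of \cite{FKT}. We write composition of maps as juxtaposition.

\subsection{Instances and Homomorphisms}

A \emph{term} is a constant or a null. There are infinitely many of each, and $\Const$ is the set of constants. An \emph{instance} is a finite set of atoms $R(\mathbf t)$, and it is \emph{complete} if it has no nulls. We leave aside the empty instance, for which all our statements are trivial.

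A \emph{homomorphism} $h:A\to B$ maps the terms of $A$ to terms of $B$, fixes constants, and sends atoms to atoms. It \emph{hits} the atoms in $h(A)$. If it hits all atoms of $B$, it is \emph{strongly surjective} and $B$ is an \emph{image} of $A$. A non-empty set of homomorphisms $A\to B$ is a \emph{cover} if every atom of $B$ is hit by one of them, and then $A$ \emph{covers} $B$. Covering is transitive.

A subinstance $E\subseteq A$ is \emph{reflective} if there is a \emph{retraction} $A\to E$, that is, a homomorphism that is the identity on $E$. We use the same word for isomorphic copies of $E$. By finiteness, an endomorphism of an instance that is surjective on terms is an automorphism.

\subsection{The Semantics OCWA* and PCWA}

An \emph{annotated instance} $A[\X]$ is an instance $A$ with a set $\X$ of its nulls declared \emph{closed}; the other nulls are \emph{open}. This is the normal form on which OCWA* is defined. A \emph{closed term} is a constant or a closed null. An \emph{RCN-cover} from $A[\X]$ is a cover whose members agree on $\X$. Under OCWA*,
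\[
\sem{A[\X]}=\{I \text{ complete}\mid \text{there is an RCN-cover from } A[\X] \text{ to } I\}.
\]
The case $\X=\emptyset$ is PCWA. We write $A[\X]\equiv B[\Y]$ if $\sem{A[\X]}=\sem{B[\Y]}$. Note that $\sem{A[\X]}\subseteq\sem{A[\Z]}$ for $\Z\subseteq\X$. We call $A[\X]$ \emph{annotation-minimal} if this inclusion is strict whenever $\Z\neq\X$. We call it \emph{sub-minimal} if no proper subinstance, with the inherited annotation, is equivalent to it.

\subsection{Glued Copies}

For $1\le n\le\infty$, let $A^n[\X]$ be the union of $n$ copies of $A$ that share their closed terms and have pairwise disjoint open nulls. We write $A^n$ when $\X$ is clear. The countably infinite $A^\infty$ is allowed as a source or target of homomorphisms. Let $\pi_i:A\to A^n$ be the inclusion of the $i$th copy, and let $\nabla:A^n\to A$ be the map with $\nabla\pi_i=\mathrm{id}$ for all $i$.

Every atom of $A^n$ lies in at least one copy. A term lies in two different copies exactly when it is closed. A homomorphism out of $A^n$ is the same as a tuple $\langle s_1,s_2,\ldots\rangle$ of homomorphisms out of $A$ that agree on $\X$.

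\section{OCWA*: Implication by Witnesses}\label{sec:impl}

RCN-covers need not compose, since a closed null may be sent to an open one. We use the following notion instead.

\begin{definition}
Let $f:A\to B$ be a homomorphism. A \emph{lift} of $f$ is a homomorphism $F:A^2[\X]\to B^2[\Y]$ with $F\pi_1=\pi_1f$. We call $f$ a \emph{witness} from $A[\X]$ to $B[\Y]$ if for every atom $l$ of $B$ there are a lift $F$ of $f$ and an atom $k$ of $A$ with $F(\pi_2k)=\pi_2l$.
\end{definition}

Thus all lifts map the first copy into the first copy in the same way, and together they cover the second copy from the second copy. If $F$ lifts $f$ and $G$ lifts $g$, then $GF$ lifts $gf$. Hence \emph{witnesses compose}.

\begin{lemma}\label{lem:wit}
Let $A[\X]$ and $B[\Y]$ be annotated instances.
\begin{enumerate}
\item Let $H$ be an RCN-cover from $A[\X]$ to $B^n[\Y]$, and let $h\in H$. Suppose that some copy of $B$ has none of its open nulls in $h(\X)$, as is always the case if $n>|\X|$. Then $\nabla h$ is a witness.
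\item Let $f$ be a witness from $A[\X]$ to $B[\Y]$, let $S$ be an RCN-cover from $B[\Y]$ to a possibly infinite $D$, and let $s_0\in S$. Then $s_0f$ belongs to an RCN-cover from $A[\X]$ to $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $r:B^n\to B^2$ send the distinguished copy to the second copy and all others to the first. The maps $rh'$, for $h'\in H$, agree with $\pi_1\nabla h$ on $\X$ and together hit every atom of the second copy. So the maps $\langle\pi_1\nabla h,\,rh'\rangle$ are the required lifts.

(2) The maps $\langle s_0,s\rangle F\pi_2$, where $s\in S$ and $F$ lifts $f$, agree with $s_0f$ on $\X$. Every atom of $D$ has the form $s(l)$, and it is hit when $F$ is chosen with $F(\pi_2k)=\pi_2l$ for some $k$.
\end{proof}

Conditions (i)--(vi) below are those of \cite[Theorem~3]{FKT}, with the names $A$ and $B$ exchanged.

\begin{theorem}\label{thm:impl}
For annotated instances $A[\X]$ and $B[\Y]$, these conditions are equivalent:
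\begin{enumerate}
\item[(i)] $\sem{B[\Y]}\subseteq\sem{A[\X]}$;
\item[(ii)] $A[\X]$ has an RCN-cover to $B^n[\Y]$ for every finite $n\geq 1$;
\item[(iii)] $A[\X]$ has an RCN-cover to $B^\infty[\Y]$;
\item[(iv)] $B^\infty[\Y]$ is an image of $A^\infty[\X]$;
\item[(v)] $A[\X]$ has an RCN-cover to $B^{|\X|+1}[\Y]$;
\item[(vi)] $A[\X]$ has an RCN-cover to $B^2[\Y]$ with a member that factors through $\pi_1$;
\item[(vii)] there is a witness from $A[\X]$ to $B[\Y]$.
\end{enumerate}
\end{theorem}
\begin{proof}
Assume (i), and rename the nulls of $B^{|\X|+1}$ to distinct constants occurring in neither $A$ nor $B$. The result lies in $\sem{B[\Y]}$, hence in $\sem{A[\X]}$. Undoing the renaming gives (v). Also, (v) is a special case of (ii). Each of (iii), (v) and (vi) gives (vii) by Lemma~\ref{lem:wit}(1). By Lemma~\ref{lem:wit}(2), condition (vii) gives (i), and with $S=\{\pi_i\}_i$ and $s_0=\pi_1$ it gives (ii), (iii) and (vi). Finally, (iv) restates (iii), since there are only countably many homomorphisms $A\to B^\infty$.
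\end{proof}

\section{Minimality in PCWA}\label{sec:pcwa}

In this section there are no closed nulls. By Theorem~\ref{thm:impl}(v), two instances are then equivalent exactly when they cover each other, a fact due to \cite{GLS}.

\subsection{PCWA-cores}

A \emph{pointed instance} is a pair $(A,k)$ with $k$ an atom of $A$. Write $(A,k)\succeq(B,l)$ if some homomorphism $A\to B$ sends $k$ to $l$. This is a preorder, and we write $\sim$ for the associated equivalence relation.

We use three notions from \cite{FKT}. An atom $k$ of $A$ is \emph{maximal} if $(A,k')\succeq(A,k)$ implies $(A,k')\sim(A,k)$. The instance $C^A_k$ is a reflective subinstance of $A$ that contains $k$ and has as few atoms as possible. A \emph{PCWA-core} is an instance each of whose self-covers contains an automorphism. The first lemma is the usual uniqueness argument for cores \cite{CM,HN}.

\begin{lemma}\label{lem:core}
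Every endomorphism of $C^A_k$ that fixes $k$ is an automorphism. If $(A,k)\sim(B,l)$, then $C^A_k\cong C^B_l$.
\end{lemma}
\begin{proof}
Some positive power of the endomorphism is idempotent. Its image is a reflective subinstance containing $k$, so it is all of $C^A_k$, and that power is the identity. If $(A,k)\sim(B,l)$, then $(C^A_k,k)\sim(C^B_l,l)$. Both composites of the two homomorphisms showing this are automorphisms.
\end{proof}

In particular $C^A_k$ is unique up to isomorphism. Taking for $B$ any reflective subinstance of $A$ that contains $k$ shows that $C^A_k$ is the least one, which is how it is defined in \cite{FKT}. Let $K(A)$ be the finite set of isomorphism types of the instances $C^A_k$ with $k$ maximal.

\begin{lemma}\label{lem:inv}
If $A\equiv B$, then $K(A)=K(B)$. Every member of $K(A)$ is a PCWA-core.
\end{lemma}
\begin{proof}
Let $\down A$ be the set of pointed instances that lie below some $(A,k)$. Then $A$ covers $B$ exactly when $\down B\subseteq\down A$, so $A\equiv B$ gives $\down A=\down B$. Up to $\sim$, the maximal elements of $\down A$ are the pairs $(A,k)$ with $k$ maximal. By Lemma~\ref{lem:core}, the set $\down A$ therefore determines $K(A)$.

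Now let $C=C^A_k$ with $k$ maximal. A self-cover of $C$ contains some $h$ with $h(k')=k$ for an atom $k'$. Since $(C,k')\in\down A$ and $(C,k)$ is maximal in $\down A$, some endomorphism $h'$ of $C$ sends $k$ to $k'$. Then $hh'$ is an automorphism by Lemma~\ref{lem:core}, and hence so is $h$.
\end{proof}

\subsection{PCWA Multicores}

The relation ``is a reflective subinstance of'' partially orders $K(A)$. The \emph{multicore} $\varpi(A)$ consists of one representative of each maximal element of this order. Multicores are compared up to isomorphism of their members. Let $\chi_p(A)$ be the union of the members of $\varpi(A)$, renamed so that no two share a null. Parts (1) and (2) below make up \cite[Theorem~6]{FKT}.

\begin{theorem}\label{thm:pcwa}
Let $A$ and $B$ be instances without closed nulls.
\begin{enumerate}
\item Up to isomorphism of members, $\varpi(A)$ is the only set such that: (a) each member is isomorphic to some $C^A_k$ with $k$ maximal; (b) each such $C^A_k$ is a reflective subinstance of a member; and (c) no member is a reflective subinstance of another. It is finite.
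\item $A\equiv B$ if and only if $\varpi(A)=\varpi(B)$.
\item Each member of $\varpi(A)$ is a PCWA-core and a reflective subinstance of every $B\equiv A$.
\item $\chi_p(A)\equiv A$, and every $B\equiv A$ has an equivalent subinstance that is an image of $\chi_p(A)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Conditions (a)--(c) describe the maximal elements of a finite poset, which proves (1). Lemma~\ref{lem:inv} gives the forward direction of (2), and with it (3).

Realize each $E\in\varpi(A)$ as a subinstance of $A$, with retraction $q_E$, and let $A_0\subseteq A$ be their union. The maps $q_E$ show that $A$ covers $\chi_p(A)$, and $A_0$ is an image of $\chi_p(A)$. Moreover $A_0$ covers $A$. Indeed, by finiteness every atom of $A$ has the form $e(k)$, with $k$ maximal and $e$ an endomorphism. By (b), some $E\in\varpi(A)$ maps onto $C^A_k$, and the composite
\[
A_0\xrightarrow{\;q_E\;}E\twoheadrightarrow C^A_k\xrightarrow{\;e\;}A
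\]
hits $e(k)$. Hence $A\equiv\chi_p(A)\equiv A_0$. This gives the backward direction of (2) and, applied also to $B$, gives (4).
\end{proof}

\section{Minimality in OCWA*}\label{sec:ocwa}

To apply Theorem~\ref{thm:pcwa} in the presence of closed nulls, we must show that equivalences preserve them. The next example shows that it is not enough for a closed null to return to itself after a round trip.

\begin{example}\label{ex:swap}
Let $A=\{R(X,v),R(v,X),R(x,y)\}$, with only $X$ closed. Let $f$ exchange $X$ and $v$ and fix $x$ and $y$. It is a witness from $A[X]$ to itself, because a lift may send the second copy of $R(x,y)$ to any atom. Although $ff$ is the identity, $f(X)$ is open. Opening $X$ does not change the meaning: either way, $A$ represents the finite digraphs that have a loop or a $2$-cycle.
\end{example}

So we keep only those closed nulls that return to themselves and remain closed on the way. The next lemma says that all others can be opened.

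\begin{lemma}\label{lem:cut}
Let $f$ be a witness from $A[\X]$ to $B[\Y]$, let $g$ be a witness from $B[\Y]$ to $A[\X]$, and put $\varphi=gf$. Let $\Z$ be the union of those cycles of $\varphi$, fixed points included, that are contained in $\X\cap f^{-1}(\Y)$. Then $A[\X]\equiv A[\Z]$.
\end{lemma}
\begin{proof}
Write $A^2=A^2[\X]$ and $B^2=B^2[\Y]$, and let $\rho_1,\rho_2$ be the two inclusions of $A$ into $A^2[\Z]$. Let $N$ be the number of functions from the terms of $A$ to the terms of $A^2$. By Theorem~\ref{thm:impl}, it suffices to show that $\varphi^N$ is a witness from $A[\X]$ to $A[\Z]$. So fix an atom $k$ of $A$. We need a homomorphism $h:A\to A^2[\Z]$ that hits $\rho_2k$ and agrees with $\rho_1\varphi^N$ on $\X$, for then $\langle\rho_1\varphi^N,h\rangle$ is the required lift.

\emph{Finding a loop.} Working backwards from $\pi_2k$, choose lifts $G_m$ of $g$ and $F_m$ of $f$,
\[
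A^2\xrightarrow{F_1}B^2\xrightarrow{G_1}A^2\xrightarrow{F_2}\cdots\xrightarrow{F_N}B^2\xrightarrow{G_N}A^2,
\]
and an atom $k_0$ of $A$, so that the successive images of $\pi_2k_0$ all lie in second copies and the last one is $\pi_2k$. For $0\le m\le N$ put
\[
p_m=G_mF_m\cdots G_1F_1\pi_2:A\to A^2 .
\]
Two of these maps coincide, say $p_i=p_j$ with $i<j$. Call the segment $F_{i+1},\ldots,G_j$ of the chain the \emph{loop}. It returns every term of $p_i(A)$ to itself.

Put $e=\nabla p_N$. Call an atom $t$ of $A$ \emph{persistent} if $p_i(t)$ and all its images along the loop lie in second copies. Then $k_0$ is persistent and $e(k_0)=k$. We make two observations.
\begin{enumerate}
\item[(a)] \emph{If $t$ is not persistent, then $p_i(t)$ lies in the first copy.} At some point of the loop its image lies in a first copy. Lifts preserve first copies, and the loop ends at $p_i(t)$.
\item[(b)] \emph{If $a$ is a term of a persistent atom and $p_i(a)$ lies in the first copy, then $e(a)\in\Z\cup\Const$.} The term $u=p_i(a)$ and its images along the loop lie in both copies, so they are closed terms. They are therefore $u,\,f(u),\,\varphi(u),\,f\varphi(u),\ldots,\varphi^{j-i}(u)=u$. If one of them is a constant, then so is $u$. Otherwise all of them are closed nulls, and $u\in\Z$. In both cases $e(a)=\varphi^{N-i}(u)\in\Z\cup\Const$.
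\end{enumerate}

\emph{Separating the copies.} For a term $a$ of $A$ define
\[
h(a)=\begin{cases}
\rho_1e(a)&\text{if $p_i(a)$ lies in the first copy,}\\
\rho_2e(a)&\text{otherwise.}
\end{cases}
\]
By (a), $h(t)=\rho_1e(t)$ for every atom $t$ that is not persistent. By (b), $h(t)=\rho_2e(t)$ for every persistent atom $t$, since $\rho_1$ and $\rho_2$ agree on $\Z$ and on constants. So $h$ is a homomorphism and $h(k_0)=\rho_2k$. On $\X$ we have $\pi_2=\pi_1$, hence $p_m=\pi_1\varphi^m$ for all $m$, and hence $h=\rho_1\varphi^N$.
\end{proof}

The next theorem contains \cite[Theorem~10]{FKT}.

\begin{theorem}\label{thm:rigid}
Let $A[\X]\equiv B[\Y]$, with $A[\X]$ annotation-minimal. Then every witness from $A[\X]$ to $B[\Y]$, and every strong surjection $A^\infty[\X]\to B^\infty[\Y]$, restricts to an injection $\X\to\Y$. If $B[\Y]$ is annotation-minimal too, these injections are bijections.
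\end{theorem}
\begin{proof}
Let $f$ be such a witness. Theorem~\ref{thm:impl} supplies a witness $g$ in the other direction. Annotation-minimality forces $\Z=\X$ in Lemma~\ref{lem:cut}. So $f(\X)\subseteq\Y$ and $gf$ permutes $\X$, which makes $f$ injective on $\X$.

If $s$ is such a strong surjection, then $\nabla s\pi_1$ is a witness by Lemma~\ref{lem:wit}(1). The claim for $s$ follows, because a closed null is its own only preimage under $\nabla$. If $B[\Y]$ is also annotation-minimal, then $|\Y|\le|\X|$ by symmetry.
\end{proof}

\begin{corollary}\label{cor:count}
An annotated instance is annotation-minimal if and only if no equivalent instance has fewer closed nulls.
\end{corollary}
\begin{proof}
``Only if'' follows from Theorems~\ref{thm:impl} and~\ref{thm:rigid}, and ``if'' from the definition.
\end{proof}

Given a listing of $\X$ and an equally long list $\cc$ of distinct fresh constants, let $A[\cc/\X]$ be the result of substituting $\cc$ for $\X$. It has no closed nulls.

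\begin{corollary}\label{cor:freeze}
If $|\X|=|\Y|$ and $A[\cc/\X]\equiv B[\cc/\Y]$ for some listings of $\X$ and $\Y$, then $A[\X]\equiv B[\Y]$. The converse holds when both instances are annotation-minimal.
\end{corollary}
\begin{proof}
The hypothesis says that, for some bijection $\alpha:\X\to\Y$, the instance $A$ covers $B$ by maps extending $\alpha$, and $B$ covers $A$ by maps extending $\alpha^{-1}$. Such a cover followed by an RCN-cover is an RCN-cover, so $A[\X]\equiv B[\Y]$.

Conversely, take witnesses $f$ and $g$ in the two directions. By Theorem~\ref{thm:rigid}, $f$ restricts to a bijection $\alpha:\X\to\Y$, and $gf$ restricts to a permutation of $\X$, say of order $r$. Then $(gf)^{r-1}g$ is a witness extending $\alpha^{-1}$. Lemma~\ref{lem:wit}(2), with $S=\{\mathrm{id}\}$, turns $f$ and this witness into the two required covers.
\end{proof}

As in \cite{FKT}, define $\varpi(A[\X])$ and $\chi_p(A[\X])$ by substituting $\X$ back for $\cc$ in $\varpi(A[\cc/\X])$ and $\chi_p(A[\cc/\X])$. Retractions fix $\cc$, so every member of $\varpi(A[\X])$ contains all of $\X$. The equation $\varpi(A[\X])=\varpi(B[\Y])$ means that the members can be paired off by isomorphisms that all restrict to the same bijection $\X\to\Y$. Equivalently, $\varpi(A[\cc/\X])=\varpi(B[\cc/\Y])$ for some listings. We can now prove the main theorem, \cite[Theorem~11]{FKT}.

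\begin{theorem}\label{thm:main}
Let $A[\X]$ and $B[\Y]$ be annotation-minimal.
\begin{enumerate}
\item $A[\X]\equiv B[\Y]$ if and only if $\varpi(A[\X])=\varpi(B[\Y])$.
\item The instance $\chi_p(A[\X])$ is equivalent to $A[\X]$ and annotation-minimal.
\item If $A[\X]\equiv B[\Y]$, then each member of $\varpi(A[\X])$ is isomorphic, preserving annotations, to a reflective subinstance of $B[\Y]$.
\item If $A[\X]\equiv B[\Y]$ and $B[\Y]$ is sub-minimal, then some strong surjection $\chi_p(A[\X])\to B[\Y]$ restricts to a bijection $\X\to\Y$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:freeze}, parts (1) and (3) are parts (2) and (3) of Theorem~\ref{thm:pcwa}. The equivalence in (2) comes from Theorem~\ref{thm:pcwa}(4) and the first half of Corollary~\ref{cor:freeze}. Since $\chi_p(A[\X])$ has exactly $|\X|$ closed nulls, it is annotation-minimal by Corollary~\ref{cor:count}.

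For (4), choose listings with $A[\cc/\X]\equiv B[\cc/\Y]$. By Theorem~\ref{thm:pcwa}(4), the instance $\chi_p(A[\cc/\X])$ maps onto an equivalent subinstance of $B[\cc/\Y]$. After substituting back, this map restricts to a bijection $\X\to\Y$, and its image is equivalent to $B[\Y]$ by the first half of Corollary~\ref{cor:freeze}. By sub-minimality, the image is all of $B$.
\end{proof}

\section{Discussion and Conclusion}

The reduction from OCWA* to PCWA now rests on Lemma~\ref{lem:cut} alone. That lemma handles two different instances from the start and uses only two copies of each. It deals at once with closed nulls that are sent to open nulls, sent to constants, or merged. It also names an explicit set of closed nulls that can be opened.

The theorems are due to Forssell, Kharlamov and Thorstensen \cite{FKT}, as are the multicore construction and the plan of treating closed nulls as constants. Sections~\ref{sec:impl} and~\ref{sec:pcwa} streamline their arguments; the new argument is Lemma~\ref{lem:cut}. The comparison of maximal elements in Lemma~\ref{lem:inv} is the one that Sagiv and Yannakakis \cite{SY} used for unions of conjunctive queries, with $(A,k)$ read as the query with body $A$ and head $k$. Looking for a repetition among the prefixes of a long product is the pumping argument for finite automata \cite{RS}, also standard in the theory of finite semigroups. Here it finds a stage at which the two copies can be separated.

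\begin{thebibliography}{9}

\bibitem{CM}
A.~K. Chandra and P.~M. Merlin.
Optimal implementation of conjunctive queries in relational data bases.
In \emph{STOC}, pages 77--90, 1977.

\bibitem{FKP}
R.~Fagin, P.~G. Kolaitis, and L.~Popa.
Data exchange: getting to the core.
\emph{ACM Trans. Database Syst.}, 30(1):174--210, 2005.

\bibitem{FKT}
H.~Forssell, E.~Kharlamov, and E.~Thorstensen.
On equivalence and cores for incomplete databases in open and closed worlds.
Technical report, arXiv:2001.04757, 2020.
Conference version in \emph{ICDT 2020}, LIPIcs 155, pages 10:1--10:21.

\bibitem{GLS}
A.~Gheerbrant, L.~Libkin, and C.~Sirangelo.
Na\"ive evaluation of queries over incomplete databases.
\emph{ACM Trans. Database Syst.}, 39(4), 2014.

\bibitem{HN}
P.~Hell and J.~Ne\v{s}et\v{r}il.
The core of a graph.
\emph{Discrete Math.}, 109:117--126, 1992.

\bibitem{LS}
L.~Libkin and C.~Sirangelo.
Data exchange and schema mappings in open and closed worlds.
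\emph{J. Comput. Syst. Sci.}, 77(3):542--571, 2011.

\bibitem{RS}
M.~O. Rabin and D.~Scott.
Finite automata and their decision problems.
\emph{IBM J. Res. Dev.}, 3(2):114--125, 1959.

\bibitem{SY}
Y.~Sagiv and M.~Yannakakis.
Equivalences among relational expressions with the union and difference operators.
\emph{J. ACM}, 27(4):633--655, 1980.

\end{thebibliography}

\section*{Appendix}
\subsection*{A step in the original proof}

Nothing above depends on this remark, which concerns the arXiv version of \cite{FKT}. The proof of Lemma~8 there starts from a strong surjection of $A^\infty[\X]$ onto itself that moves a closed null out of $\X$. It takes complete instances $I_i$ with strong surjections $s_i:A^\infty[\X]\to I_i$. It forms $J_i$ from $A$ by replacing $\X$ with $s_i(\X)$ and each open null $v$ with a fresh constant $\bar v$, the same for all $i$. From relation-preserving maps $J_i\to I_i$ it then infers a relation-preserving map of $\bigcup_i(J_i\cup I_i)$ onto $\bigcup_iI_i$ that hits every atom. These maps may move constants that do not occur in $A$. The proof of Theorem~10 contains the same step.

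The maps $J_i\to I_i$ may disagree on the shared constants $\bar v$, and the inferred map need not exist. Take $A[X]$ from Example~\ref{ex:swap}. There is a strong surjection of $A^\infty[X]$ onto itself that sends $X$ to $\pi_1v$ and every copy of $v$ to $X$, and uses the copies of $R(x,y)$ to hit all atoms. For $i=1,2$ take distinct constants $a_i,b_i$ and $s_i(X)=a_i$, with
\[
I_i=\{R(a_i,b_i),R(b_i,a_i)\},\qquad
J_i=\{R(a_i,\bar v),R(\bar v,a_i),R(\bar x,\bar y)\}.
\]
The digraph $\bigcup_i(J_i\cup I_i)$ has two connected components, one of which is the single atom $R(\bar x,\bar y)$. A relation-preserving map to $I_1\cup I_2$ sends the larger component into one of $I_1$ and $I_2$. It therefore hits at most one of the two atoms of the other.

This $A[X]$ is not annotation-minimal. The original argument, however, derives the surjection without that hypothesis and uses it only afterwards, to reach a contradiction. The example thus refutes the step, while the conclusion holds by Theorem~\ref{thm:rigid}.

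\end{document}
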